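\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title[Simultaneously optimal operator and proximal complexities]{Simultaneously Optimal Deterministic Operator and Proximal Complexities for Lipschitz Monotone Mixed Variational Inequalities}
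\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a convex mixed variational inequality in a real Hilbert space whose operator is a sum $\T_1+\dots+\T_m$. Each $\T_i$ is monotone and $L_i$-Lipschitz on the whole space, and its Jacobians have numerical range in a sector of half-angle $\theta_i\in[0,\pi/2]$. The numbers $L_i,\theta_i$ are known, and $\theta_i=\pi/2$ is no restriction. Given any budgets of $Q_i\ge2$ evaluations of $\T_i$ and $P\ge1$ proximal evaluations, we construct a proximal and contraction method with inertial and correction terms whose residual is at most
\[
CR\sum_{i=1}^mL_i\Big(Q_i^{-(2-2\theta_i/\pi)}+\min\big\{P^{-1},(P\cos\theta_i)^{-2}\big\}\Big).
\]
Here $R$ is the initial distance to the solution set, assumed nonempty, and $C$ is an absolute constant. In high dimension, no deterministic method improves this bound by more than a factor of order $m$. For fixed $m$, one method therefore attains all $m+1$ optimal evaluation counts at once. The upper bound also holds when the subdifferential is replaced by any maximal monotone operator, and a staged version converges strongly.
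\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ be a real Hilbert space, let $g:\HH\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $\T:\HH\to\HH$ be monotone and Lipschitz. The mixed variational inequality problem (MVIP) is to find $x^*$ such that
\begin{equation}\label{mvi}
\ip{\T x^*}{u-x^*}+g(u)-g(x^*)\ge0\qquad\forall u\in\HH .
\end{equation}
It is a classical variational inequality when $g$ is an indicator function, and a convex minimization problem when $\T$ is a gradient. Often $\T$ is a sum of terms that differ in size, symmetry and cost. We therefore consider the inclusion
\begin{equation}\label{inc}
0\in\A x^*,\qquad \A=\B+\T_1+\dots+\T_m,
\end{equation}
with $\B$ maximal monotone. Problem \eqref{mvi} is the case $\B=\partial g$. We write $\Delta$ for the solution set and measure accuracy by the residual $\dist(0,\A y)$.

Two aims have guided the design of methods for \eqref{mvi}. The first is to save proximal evaluations. The extragradient method \cite{Kor} needs two per iteration. The method of Tseng \cite{Tseng} and the proximal and contraction method of He \cite{He} need one:
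\begin{equation}\label{pcm}
\begin{cases}
y_n=\prox_{\lambda g}(x_n-\lambda\T x_n),\\
d(x_n,y_n)=x_n-y_n-\lambda(\T x_n-\T y_n),\\
x_{n+1}=x_n-\gamma_nd(x_n,y_n).
\end{cases}
\end{equation}
The second aim is acceleration through inertial and correction terms, as in Kim \cite{Kim} and Maing\'e \cite{Mainge}. Nwakpa \textit{et al.} \cite{Nwakpa} pursue both aims by adding one inertial term and two correction terms to \eqref{pcm}. They prove weak convergence, without a rate, and propose to study strong convergence for three operators. Their work leads to the following question.

\begin{quote}
How many proximal evaluations, and how many evaluations of each $\T_i$, are needed? Can a single method attain all these minima?
\end{quote}

Several parts of the answer are known. After $N$ calls of every oracle, the optimal residual has order $N^{-1}$ for monotone operators \cite{YR,COZ} and order $N^{-2}$ for gradients \cite{Nem,LOZ}. For the sum of a gradient and a monotone operator, Chen \textit{et al.} \cite{CLO} accelerate the gradient term. The sliding method of Lan and Ouyang \cite{LO} separates the two evaluation counts, and Kovalev and Borodich \cite{KB} treat several such terms by nested loops. These three works bound gap functions or distances, and they solve a proximal subproblem in each innermost step. For a cocoercive and strongly monotone operator with condition number $\kappa$, Douglas--Rachford splitting contracts in $O(\sqrt\kappa)$ steps, but it needs the resolvent of $\T$ \cite{Gis}. Randomized skipping achieves this proximal count with $O(\kappa)$ operator evaluations \cite{MMSR,ZCSL}.

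Between gradients and general monotone operators lies a scale of operators whose Jacobians have numerical range in the sector $|\arg\zeta|\le\theta$. Conditions of this kind go back to Asplund \cite{Asp} and Br\'ezis and Browder \cite{BB}. The relevant exponent is
\[
p=p(\theta)=2-2\theta/\pi\in[1,2].
\]
It is familiar from polynomial iterations for linear equations \cite{EN}, whose theory gives local rates for nonlinear ones \cite{Az}. Our subject is whether operators with different exponents, together with a resolvent, can each be handled at their own cost.

We show that they can. Let $\T_i$ have Lipschitz constant $L_i$, angle $\theta_i$ and exponent $p_i=p(\theta_i)$, and let it be $1/\ell_i$-cocoercive. One may always take $\ell_i=L_i/\cos^2\theta_i\in(0,\infty]$. For budgets $Q=(Q_1,\dots,Q_m)$ and $P$, put
\begin{equation}\label{Gamma}
\Gamma(Q,P)=\sum_{i=1}^m\frac{L_i}{Q_i^{p_i}}+\sum_{i=1}^m\min\Big\{\frac{L_i}{P},\frac{\ell_i}{P^2}\Big\}.
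\end{equation}
Under Assumptions \ref{ass}, with $\Delta\neq\emptyset$ and $R=\dist(x_0,\Delta)$, our contributions are the following.
\begin{itemize}
\item We give a deterministic method that uses at most $Q_i$ evaluations of $\T_i$ and $P$ resolvents of $\B$, and has residual at most $CR\,\Gamma(Q,P)$. The constant $C$ is absolute, and there is no logarithmic factor (Theorem \ref{upper}).
\item A staged version, which does not need $R$, converges strongly to the solution nearest to $x_0$ (Theorem \ref{strong}). The case $m=2$ is a three-operator inclusion.
\item In high dimension, every deterministic method has worst-case residual at least $R\,\Gamma(Q,P)/(120(m+1))$, already on MVIPs. Each count remains necessary when all the other oracles are free (Theorem \ref{lower}).
\end{itemize}
For example, let $\T$ be $3$-cyclically monotone and let $\kappa=LR/\varepsilon\ge1$. Then accuracy $\varepsilon$ is reached with $O(\kappa^{3/4})$ operator evaluations and only $O(\kappa^{1/2})$ proximal evaluations. Both orders are optimal.

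The main tool is Lemma \ref{key}. Over $n$ steps, inertial terms on the input of an operator and correction terms on its output divide its Lipschitz constant by about $n^{p-1}$, while almost preserving monotonicity on average. This holds for every input sequence, so each operator can run on its own clock. The proof borrows harmonic extension (compare \cite{CS}), the use of multipliers and their factorization from Zames and Falb \cite{ZF}, and the Wiener--Hopf factorization of a random walk \cite{Feller}. The classical multipliers for vector nonlinearities require a potential \cite{SK}, which is not available here. Updates at individual rates appear in distributed convex optimization \cite{ZJ}.

Section \ref{pre} contains definitions and lemmas, and constructs the weights. Section \ref{main} presents the method and proves the upper and lower bounds. Section \ref{ex} gives examples.

\section{Preliminaries}\label{pre}

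The letters $c,C$ denote positive absolute constants whose values may change. We write $J_{\A}=(I+\A)^{-1}$. The following facts are standard \cite[Chapters 23 and 25]{BC}.

\begin{lemma}\label{std}
Let $\A$ be maximal monotone.
\begin{enumerate}
\item[(a)] The map $2J_\A-I$ is nonexpansive. The sum of $\A$ and a monotone Lipschitz map on $\HH$ is maximal monotone.
\item[(b)] The operator $I+\A$ has a unique zero $x^*$, and $\|y-x^*\|\le\|r\|$ whenever $r\in y+\A y$.
\item[(c)] If $0\in\A x^*$, then $J_{\Lambda\A}x$ lies in the closed ball with diameter $[x,x^*]$ for all $\Lambda>0$. As $\Lambda\to\infty$, it converges strongly to the zero of $\A$ nearest to $x$.
\end{enumerate}
\end{lemma}

\begin{definition}
Let $\T:\HH\to\HH$ be monotone and Lipschitz, and let $\theta\in[0,\pi/2]$. For a finite-dimensional subspace $V$, let $\T_V:V\to V$ be $\T|_V$ followed by the orthogonal projection onto $V$. We call $\T$ \emph{$\theta$-sectorial} if, for every $V$, the Jacobian $G$ of $\T_V$ satisfies almost everywhere
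\begin{equation}\label{sector}
\cos\theta\,|\ip{Ga}{b}-\ip{Gb}{a}|\le\sin\theta\,(\ip{Ga}{a}+\ip{Gb}{b})\qquad\forall a,b\in V.
\end{equation}
\end{definition}

\begin{remark}\label{moll}
Given monotonicity, \eqref{sector} says that the complex numerical range of $G$ lies in the sector $|\arg\zeta|\le\theta$. Lipschitz gradients of convex functions are $0$-sectorial, and every monotone Lipschitz map is $\pi/2$-sectorial. The monotone matrices satisfying \eqref{sector} form a closed convex cone. Hence mollifications of $\T_V$ are monotone and satisfy \eqref{sector} everywhere.
\end{remark}

\begin{lemma}\label{coco}
If $\T$ is $L$-Lipschitz and $\theta$-sectorial, then
\[
\cos^2\theta\,\|\T x-\T y\|^2\le L\ip{\T x-\T y}{x-y}\qquad\forall x,y\in\HH.
\]
\end{lemma}

\begin{proof}
Assume $\theta<\pi/2$, and let $V$ contain $x$, $y$ and $\T x-\T y$. Mollify, average the Jacobian over $[x,y]$ and pass to a limit. This gives $\T x-\T y=G(x-y)$, where $G$ is monotone, satisfies \eqref{sector}, and has norm at most $L$. Let $S$ be its symmetric part. By \eqref{sector}, $G=S^{1/2}(I+U)S^{1/2}$ with $U$ skew and $\|U\|\le\tan\theta$. Therefore $\|Ga\|^2\le L(1+\tan^2\theta)\ip{Sa}{a}$.
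\end{proof}

In the next three lemmas, $\theta\in[0,\pi/2)$ and $\phi=\pi/2-\theta$, so that $p-1=2\phi/\pi$. Put
\[
\sigma(\xi)=|\xi|\sin\theta+\ii\xi\cos\theta .
\]
Let $Z=\tau(\cos\theta+\chi\sin\theta)$, where $\tau$ and $\chi$ are independent standard exponential and Cauchy variables. Then $\mathbb Ee^{-\ii\xi Z}=1/(1+\sigma(\xi))$. Define a probability vector $(\omega_j)_{j\in\mathbb Z}$ and a function $M$ by
\[
\omega_j=\mathbb E(1-|Z-j|)_+,\qquad M(\xi)=1-\sum_{j}\omega_je^{-\ii j\xi}.
\]

\begin{lemma}\label{symbol}
For $0<\xi\le\pi$ we have $|M(\xi)-e^{\ii\phi}\xi|\le2\xi^2$, $|M(\xi)|\le2\xi$ and $\Imag M(\xi)\ge0$. Moreover, $\omega_1-\omega_{-1}\ge c\cos\theta$.
\end{lemma}

\begin{proof}
Put $\xi_l=\xi+2\pi l$. Fourier inversion for the function $(1-|t|)_+$, followed by periodization, gives
\[
M(\xi)=\sum_{l\in\mathbb Z}\frac{4\sin^2(\xi/2)}{\xi_l^2}\cdot\frac{\sigma(\xi_l)}{1+\sigma(\xi_l)} .
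\]
The first factors sum to $1$, and the one with $l=0$ is at least $1-\xi^2/12$. The second factors have modulus at most $1$, and the one with $l=0$ is within $\xi^2$ of $\sigma(\xi)=e^{\ii\phi}\xi$. This proves the first bound, and also $|M|\le\min\{1,\xi+2\xi^2\}\le2\xi$. Next,
\[
\Imag M(\xi)=4\cos\theta\,\sin^2(\xi/2)\sum_l\frac1{\xi_l(1+2|\xi_l|\sin\theta+\xi_l^2)} .
\]
In the order $l=0,-1,1,-2,\dots$, the terms alternate in sign and do not increase in modulus. The sum is therefore at least $(1+\pi)^{-2}(\xi^{-1}-(2\pi-\xi)^{-1})\ge0$. The last claim follows from $\omega_1-\omega_{-1}=\frac2\pi\int_0^\pi\Imag M(\xi)\sin\xi\,d\xi$.
\end{proof}

\begin{lemma}\label{loop}
Let $\T$ be $\theta$-sectorial, let $\bar x\in\HH$, and put $T y=\T(\bar x+y)-\T\bar x$.
\begin{enumerate}
\item[(a)] For every $(y_k)\in\ell^2(\mathbb Z;\HH)$,
\[
\sum_k\Big\langle Ty_k,\;y_k-\sum_j\omega_jy_{k-j}\Big\rangle\ge0 .
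\]
\item[(b)] There is an absolute constant $C_1\ge1$ such that, for all $a,b\in\HH$,
\[
|\ip{Ta}{b}|+|\ip{Tb}{a}|\le\frac{C_1}{\cos\theta}\big(\ip{Ta}{a}+\ip{Tb}{b}+\ip{Ta-Tb}{a-b}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity in $\ell^2$, we may assume that $(y_k)$ is finitely supported. Work in the span $V$ of $\bar x$ and the $y_k$. By Remark \ref{moll}, we may further assume that $T:V\to V$ is smooth, Lipschitz and monotone, that $T0=0$, and that \eqref{sector} holds everywhere.

Let $y(t)=y_{\lfloor t\rfloor}$ and $Y(t)=\mathbb E\,y(t-Z)$. Then $\widehat Y=\widehat y/(1+\sigma)$, so $Y\in H^1(\R;V)$ and $\sigma\widehat Y=\widehat y-\widehat Y$. Let $X(t,s)$ be the harmonic extension of $Y$ to $s\ge0$, given by $\widehat X(\xi,s)=e^{-s|\xi|}\widehat Y(\xi)$. Set
\[
\Phi(s)=\int_\R\ip{TX}{\cos\theta\,X_t-\sin\theta\,X_s}\,dt .
\]
This function is continuous on $[0,\infty)$ and tends to $0$ at infinity. Also $\Phi(0)=\int\ip{TY}{y-Y}\,dt$. For $s>0$, differentiate, use $X_{ss}=-X_{tt}$, and integrate by parts in $t$. With $G=T'(X)$, this gives
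\[
\Phi'(s)=\int_\R\Big[\cos\theta\big(\ip{GX_s}{X_t}-\ip{GX_t}{X_s}\big)-\sin\theta\big(\ip{GX_s}{X_s}+\ip{GX_t}{X_t}\big)\Big]dt\le0 .
\]
Hence $\Phi(0)\ge0$. By monotonicity, $\int\ip{Ty}{y-Y}\,dt\ge\Phi(0)\ge0$. This is the assertion, since $\int_k^{k+1}Y\,dt=\sum_j\omega_jy_{k-j}$.

(b) Let $\Sigma$ be the sum of the three nonnegative terms in parentheses. Then $|\ip{Ta}{b}+\ip{Tb}{a}|\le\Sigma$. Apply (a) with $y_0=a$, $y_1=b$ and all other terms zero. We obtain $\omega_1\ip{Tb}{a}+\omega_{-1}\ip{Ta}{b}\le\Sigma$, and so
\[
(\omega_1-\omega_{-1})\big(\ip{Tb}{a}-\ip{Ta}{b}\big)\le3\Sigma .
\]
Exchange $a$ and $b$, and use Lemma \ref{symbol}.
\end{proof}

\begin{lemma}\label{factor}
For every $N>0$ there are real power series $E(\zeta)=\sum_{j\ge0}E_j\zeta^j$ and $F(\zeta)=\sum_{j\ge0}F_j\zeta^j$, with absolutely summable coefficients, such that:
\begin{enumerate}
\item[(a)] $1+NM(\xi)=E(e^{-\ii\xi})F(e^{\ii\xi})$ and $E(1)=F(1)=1$;
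\item[(b)] $1/E$ and $1/F$ have nonnegative coefficients with sum $1$, and $E_j,F_j\le0$ for $j\ge1$;
\item[(c)] $E(\rho),F(\rho)\le\exp\big(C_2\sqrt{N(1-\rho)}\big)$ for $0\le\rho<1$, with an absolute constant $C_2\ge1$;
\item[(d)] $0<F_0/E_0\le CN^{1-p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $(c_j)_{j\in\mathbb Z}=\sum_{l\ge1}\frac1l\big(\frac N{1+N}\big)^l\omega^{*l}$, where $\omega^{*l}$ is the $l$th convolution power. Then $c_j\ge0$ and $\sum_jc_j=\log(1+N)$. The principal logarithm satisfies
\begin{equation}\label{log}
\log(1+NM(\xi))=\sum_jc_j(1-e^{-\ii j\xi}).
\end{equation}
Put
\[
E(\zeta)=\exp\sum_{j\ge1}c_j(1-\zeta^j),\qquad F(\zeta)=\exp\sum_{j\ge1}c_{-j}(1-\zeta^j).
\]
This gives (a) and the first part of (b). Dividing (a) by $F(e^{\ii\xi})$ shows that $E_j=-N\sum_{l\ge0}\omega_{j+l}(1/F)_l\le0$ for $j\ge1$. The argument for $F_j$ is symmetric.

Both $E(\rho)$ and $F(\rho)$ are at least $1$. By \eqref{log}, $\log(E(\rho)F(\rho))$ is the Poisson integral of $\log|1+NM|$ at $\rho$. Lemma \ref{symbol} gives $\log|1+NM(\xi)|\le\sqrt{2N|\xi|}$. The Poisson kernel is at most $C(1-\rho)/((1-\rho)^2+\xi^2)$ on $[-\pi,\pi]$, and (c) follows.

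Let $h(\xi)=\arg(1+NM(\xi))=\sum_{j\ge1}(c_j-c_{-j})\sin j\xi$. Since $\Real M\ge0$, Lemma \ref{symbol} shows that $0\le h\le\pi/2$ on $[0,\pi]$. The integrals $\int_\epsilon^\pi\sin(j\xi)\cot(\xi/2)\,d\xi$ are bounded uniformly in $j$ and $\epsilon$, and tend to $\pi$ as $\epsilon\downarrow0$. Hence
\[
\log\frac{E_0}{F_0}=\sum_{j\ge1}(c_j-c_{-j})=\frac1\pi\int_0^\pi h(\xi)\cot(\xi/2)\,d\xi\ge0 .
\]
This proves (d) for $N\le1$. For $N>1$, write $1+NM(\xi)=N\xi e^{\ii\phi}(1+\varrho)$, where $|\varrho|\le(N\xi)^{-1}+2\xi$. Then $h\ge\phi-\frac\pi2|\varrho|$; for $|\varrho|\ge1$ this follows from $h\ge0$. Integrate over $[1/N,1]$, where $\cot(\xi/2)\ge2/\xi-\xi$. We obtain $\log(E_0/F_0)\ge\frac{2\phi}\pi\log N-4$, which proves (d).
\end{proof}

From now on, $\delta=2^{-26}$ and $\eta=\delta/6$.

\begin{definition}\label{weights}
Let $\theta\in[0,\pi/2]$ and let $n\ge1$ be an integer. The \emph{inertial weights} $\alpha_j$ and \emph{correction weights} $\beta_j$ for $(\theta,n)$ are defined as follows. If $\theta=\pi/2$ or $\eta n\le1$, put $\alpha_0=\beta_0=1$ and $\alpha_j=\beta_j=0$ for $j\ge1$. Otherwise apply Lemma \ref{factor} with $N=\eta^3n\cos^2\theta/(2C_1C_2)^2$, and put
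\[
\sum_{j\ge0}\alpha_j\zeta^j=\frac{1-\eta}{E(\zeta)},\qquad \sum_{j\ge0}\beta_j\zeta^j=\frac{F(\zeta)}{1-\eta}.
\]
Given an operator $\T$, a base point $\bar x$ and inputs $z_0,z_1,\dots$, the \emph{corrected values} $v_k$ are defined by
\begin{equation}\label{filter}
x_k=\bar x+\sum_{j=0}^k\alpha_j(z_{k-j}-\bar x),\qquad v_k=\T\bar x+\sum_{j=0}^k\beta_j(\T x_{k-j}-\T\bar x).
\end{equation}
\end{definition}

Since $\cos\theta\ge p-1$, the quantity $(\cos\theta)^{-2(p-1)}$ is bounded on $[0,\pi/2)$. By Lemma \ref{factor}(d), there is therefore an absolute constant $K\ge1$ such that, in every case,
\begin{equation}\label{gain}
0<\alpha_0\beta_0\le Kn^{1-p}.
\end{equation}

\section{Main Results}\label{main}

\begin{assup}\label{ass}\leavevmode
\begin{enumerate}
\item[(B$_1$)] $\B$ is maximal monotone. One proximal evaluation returns $J_{\lambda\B}x$ for a chosen $x\in\HH$ and $\lambda>0$.
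\item[(B$_2$)] Each $\T_i:\HH\to\HH$ is $L_i$-Lipschitz and $\theta_i$-sectorial, for known $L_i>0$ and $\theta_i\in[0,\pi/2]$.
\item[(B$_3$)] For a known $\ell_i\in[L_i,L_i/\cos^2\theta_i]$, possibly infinite, and all $x,y\in\HH$,
\[
\ip{\T_ix-\T_iy}{x-y}\ge\ell_i^{-1}\|\T_ix-\T_iy\|^2 .
\]
\end{enumerate}
\end{assup}

By Lemma \ref{coco}, (B$_3$) follows from (B$_2$) if $\ell_i$ is the upper endpoint. The assumptions are preserved when $\A$ is replaced by $s\A+a$ with $s>0$ and $a\in\HH$. The vector $a$ is absorbed in $\B$, and $L_i,\ell_i$ are multiplied by $s$.

The next two algorithms treat the normalized problem $0\in x+\A x$. The first turns a small residual into a much smaller distance to the solution.

\begin{algo}[Proximal and contraction sweep with separate clocks]\label{sweep}
The input is $\bar x$, a vector $\bar r\in\bar x+\A\bar x$, and real budgets $Q_i,P\ge1$.
\begin{description}
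\item[STEP 1] Put $\bar b=\bar r-\bar x-\sum_i\T_i\bar x\in\B\bar x$ and
\begin{align*}
n_0&=\lceil P/\delta\rceil,&\nu_0&=4P,&w_{0,0}&=\bar x-\bar b/\nu_0,\\
n_i&=\lceil KQ_i/\delta\rceil,&\nu_i&=KL_in_i^{1-p_i},&w_{i,0}&=\bar x\qquad(1\le i\le m).
\end{align*}
Time runs over $[0,1]$. The periods of clock $i$ are $I_{i,k}=[k/n_i,(k+1)/n_i)$ for $0\le k<n_i$. Steps 2--4 are performed in order of time.
\item[STEP 2] At the start of $I_{i,k}$, where $i\ge1$, let $\T_{i,k}(z)$ be the corrected value $v_k$ of $\T_i$ with base point $\bar x$, weights for $(\theta_i,n_i)$, and inputs $z_{i,0},\dots,z_{i,k-1},z$. Compute
\[
h_{i,k}=\nu_iw_{i,k}-\T_{i,k}(w_{i,k}).
\]
At the start of $I_{0,k}$, put $h_{0,k}=\nu_0w_{0,k}$.
\item[STEP 3] For $0\le t<1$, the current point is
\[
z(t)=\Big(1+\sum_{i=0}^m\nu_i\Big)^{-1}\sum_{i=0}^mh_{i,\lfloor n_it\rfloor}.
\]
\item[STEP 4] At the end of $I_{i,k}$, put $z_{i,k}=n_i\int_{I_{i,k}}z(t)\,dt$ and
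\[
w_{i,k+1}=
\begin{cases}
(2J_{\B/\nu_0}-I)(2z_{0,k}-w_{0,k}),&i=0,\\[2pt]
z_{i,k}+\nu_i^{-1}\big(\T_{i,k}(w_{i,k})-\T_{i,k}(z_{i,k})\big),&i\ge1 .
\end{cases}
\]
\item[STEP 5] Return $\hat x=\int_0^1z(t)\,dt$.
\end{description}
\end{algo}

The second algorithm uses two cheaper copies of itself to turn distances into residuals.

\begin{algo}\label{solve}
The input is $\A$, a point $x$, and real budgets $Q_i,P>0$.
\begin{description}
\item[STEP 1] Let $S$ be the set of all operator indices if $P\le1$, and $S=\{i:Q_i\le1\}$ otherwise. Freeze these operators at $x$:
\[
\B'=\B+\sum_{i\in S}\T_ix,\qquad \A'=\B'+\sum_{i\notin S}\T_i .
\]
\item[STEP 2] If all operators are frozen, put $y=J_{\B'}(0)$ and $r'=0$, and go to Step 4.
\item[STEP 3] For $a\in\HH$, let $(b,s)$ be the output of Algorithm \ref{solve} for the operator $(\A'-15a)/16$, the point $a$, and the budgets $Q_i/4$, $P/4$. Write $\mathcal R(a)=(b,\,16s-15(b-a))$. Compute
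\[
(\bar x,\bar r)=\mathcal R(x),\qquad \hat x=\text{output of Algorithm \ref{sweep}},\qquad (y,r')=\mathcal R(\hat x),
\]
where the sweep is run for $\A'$ with input $\bar x,\bar r,Q_i,P$.
\item[STEP 4] Return $y$ and $r=r'+\sum_{i\in S}(\T_iy-\T_ix)$.
\end{description}
\end{algo}

\begin{remark}\leavevmode
\begin{itemize}
\item The path $z(t)$ is piecewise constant, so all integrals are finite sums. A sweep uses $2n_i+1$ evaluations of $\T_i$ and $n_0$ proximal evaluations.
\item For $i\ge1$, Step 4 of the sweep is the contraction step in \eqref{pcm} for $\T_{i,k}$, with $\lambda=1/\nu_i$ and $\gamma_n=1$. For $i=0$, it is a Peaceman--Rachford reflection \cite{LM}.
\item We count oracle calls only. A direct implementation of \eqref{filter} stores $O(n_i)$ vectors and performs $O(n_i^2)$ vector operations. The absolute constants are very large and have not been optimized.
\end{itemize}
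\end{remark}

\begin{lemma}\label{key}
Let $\T$ be $\theta$-sectorial, and use the weights for $(\theta,n)$. For arbitrary $\bar x,x^*,z_0,\dots,z_{n-1}\in\HH$, the corrected values \eqref{filter} satisfy
\[
\frac1n\sum_{k=0}^{n-1}\ip{v_k-\T x^*}{z_k-x^*}\ge-\delta\,\ip{\T\bar x-\T x^*}{\bar x-x^*}.
\]
\end{lemma}

\begin{proof}
If $\theta=\pi/2$ or $\eta n\le1$, then $v_k=\T z_k$ and monotonicity suffices. Otherwise translate as in Lemma \ref{loop}, so that $\bar x=0$ and $\T0=0$. Put
\[
\rho=1-\frac1{\eta n},\qquad \psi_k=(1-\eta)\min\{1,\rho^{k-n}\}\quad(k\ge0).
\]
Extend the inputs by $z_k=\rho^{k-n}x^*$ for $k\ge n$. Define $x_k$ and $v_k$ by \eqref{filter} for all $k\ge0$, and put $u_k=\T x_k$ and $u^*=\T x^*$. These sequences are square summable, and we extend them by zero to $k<0$.

Let $E$ and $F$ act by convolution. Then $Ex=(1-\eta)z$ and $Fu=(1-\eta)v$. In particular, $(Ex)_k=\psi_kx^*$ for $k\ge n$. Therefore
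\[
\Sigma:=(1-\eta)^2\sum_{k=0}^{n-1}\ip{v_k-u^*}{z_k-x^*}=\sum_{k\ge0}\ip{(Fu)_k-\psi_ku^*}{(Ex)_k-\psi_kx^*}.
\]
Put $a_k=\ip{u_k}{x_k}$, $b_k=\ip{u_k-u^*}{x_k-x^*}$ and $q=\ip{u^*}{x^*}$. All are nonnegative. By Lemmas \ref{factor}(a) and \ref{loop}(a),
\[
\sum_k\ip{(Fu)_k}{(Ex)_k}=\sum_ka_k+N\sum_k\Big\langle u_k,\,x_k-\sum_j\omega_jx_{k-j}\Big\rangle\ge\sum_ka_k .
\]
With $\psi_k^E=\sum_jE_j\psi_{k+j}$ and $\psi_k^F=\sum_jF_j\psi_{k+j}$, it follows that
\begin{equation}\label{expand}
\Sigma\ge\sum_{k\ge0}\big[a_k-\psi_k^F\ip{u_k}{x^*}-\psi_k^E\ip{u^*}{x_k}+\psi_k^2q\big].
\end{equation}

We have $\rho^j\psi_k\le\psi_{k+j}\le\psi_k$. By Lemma \ref{factor}(b), (c) and the choice of $N$,
\[
\psi_k\le\psi_k^E\le E(\rho)\psi_k\le\exp\Big(\frac{\eta\cos\theta}{2C_1}\Big)\psi_k\le\Big(1+\frac{\eta\cos\theta}{C_1}\Big)\psi_k .
\]
The same bounds hold for $\psi_k^F$. Also $\ip{u_k}{x^*}+\ip{u^*}{x_k}=a_k+q-b_k$. By Lemma \ref{loop}(b), the $k$th term of \eqref{expand} is at least
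\[
a_k-\psi_k(a_k+q-b_k)-\eta\psi_k(a_k+b_k+q)+\psi_k^2q .
\]
The coefficients of $a_k$ and $b_k$ are nonnegative, because $(1+\eta)\psi_k\le1$ and $\eta<1$. Hence
\[
\Sigma\ge-q\sum_{k\ge0}\psi_k(1+\eta-\psi_k)\ge-q\Big(2\eta n+\frac1{1-\rho}\Big)=-3\eta nq .
\]
Since $(1-\eta)^2\ge1/2$ and $6\eta=\delta$, the lemma follows.
\end{proof}

\begin{lemma}\label{sweeplemma}
Let Assumptions \ref{ass} hold, let $Q_i,P\ge1$ satisfy $\Gamma(Q,P)\le1/8$, and let $x^*$ be the zero of $I+\A$. Then Algorithm \ref{sweep} gives $\|\hat x-x^*\|\le2^{-12}\|\bar r\|$.
\end{lemma}

\begin{proof}
Put $u_i^*=\T_ix^*$ for $i\ge1$, and $u_0^*=-x^*-\sum_{i\ge1}u_i^*\in\B x^*$. Let $q_i=\ip{\T_i\bar x-u_i^*}{\bar x-x^*}$. Monotonicity of $\B$ and Lemma \ref{std}(b) give
\begin{equation}\label{start}
\|\bar x-x^*\|^2+\sum_{i\ge1}q_i\le\ip{\bar r}{\bar x-x^*}\le\|\bar r\|^2 .
\end{equation}

Put $f_i(t)=\nu_iz(t)-h_{i,\lfloor n_it\rfloor}$. Step 3 says that $z+\sum_{i\ge0}f_i=0$. Consequently,
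\begin{equation}\label{balance}
\int_0^1\|z-x^*\|^2dt=-\sum_{i=0}^mD_i,\qquad D_i:=\int_0^1\ip{f_i-u_i^*}{z-x^*}\,dt .
\end{equation}
Let $f_{i,k}$ be the mean of $f_i$ on $I_{i,k}$. Since $f_i-\nu_iz$ is constant there, Jensen's inequality gives
\[
D_i\ge\frac1{n_i}\sum_{k=0}^{n_i-1}\ip{f_{i,k}-u_i^*}{z_{i,k}-x^*}.
\]
We can now estimate each clock separately.

Let $i\ge1$ and $v_{i,k}=\T_{i,k}(z_{i,k})$. Step 4 gives $f_{i,k}=v_{i,k}+\nu_i(w_{i,k+1}-w_{i,k})$. By \eqref{gain}, the map $\T_{i,k}$ is $\nu_i$-Lipschitz, so $\|w_{i,k+1}-z_{i,k}\|\le\|w_{i,k}-z_{i,k}\|$. Expanding squares, we get
\[
2\ip{w_{i,k+1}-w_{i,k}}{z_{i,k}-x^*}\ge\|w_{i,k+1}-x^*\|^2-\|w_{i,k}-x^*\|^2 .
\]
Sum over $k$ and apply Lemma \ref{key}. This yields
\[
D_i\ge-\delta q_i-\frac{\nu_i}{2n_i}\|\bar x-x^*\|^2 .
\]
Here $\nu_i/n_i=KL_in_i^{-p_i}\le\delta L_iQ_i^{-p_i}$. By \eqref{start} and $\Gamma\le1/8$,
\begin{equation}\label{Di}
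\sum_{i\ge1}D_i\ge-\delta\|\bar r\|^2 .
\end{equation}

For $i=0$, we have $f_{0,k}=\nu_0(z_{0,k}-w_{0,k})$. Put $w^\pm=x^*\pm u_0^*/\nu_0$. The nonexpansive map $2J_{\B/\nu_0}-I$ sends $w^+$ to $w^-$. Hence
\begin{align*}
\frac4{\nu_0}\ip{f_{0,k}-u_0^*}{z_{0,k}-x^*}&=\|2z_{0,k}-w_{0,k}-w^+\|^2-\|w_{0,k}-w^-\|^2\\
&\ge\|w_{0,k+1}-w^-\|^2-\|w_{0,k}-w^-\|^2 .
\end{align*}
Sum over $k$, and use $\nu_0/(4n_0)\le\delta$ and the monotonicity of $\B$. We obtain
\[
D_0\ge-\delta\|w_{0,0}-w^-\|^2\ge-\delta\big(\|\bar x-x^*\|^2+\nu_0^{-2}\|\bar b-u_0^*\|^2\big).
\]
Let $I'=\{i\ge1:L_iP\le\ell_i\}$, and let $I''$ consist of the other indices $i\ge1$. Since $\Gamma\le1$, we have $\sum_{I'}L_i\le P$ and $\sum_{I''}\ell_i\le P^2$. By (B$_3$), the Cauchy--Schwarz inequality and \eqref{start},
\[
\sum_{i\ge1}\|\T_i\bar x-u_i^*\|\le\sum_{I'}L_i\|\bar x-x^*\|+\sum_{I''}\sqrt{\ell_iq_i}\le2P\|\bar r\|.
\]
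Thus $\|\bar b-u_0^*\|\le(2+2P)\|\bar r\|\le\nu_0\|\bar r\|$, and $D_0\ge-2\delta\|\bar r\|^2$. Together with \eqref{balance}, \eqref{Di} and Jensen's inequality, this gives $\|\hat x-x^*\|^2\le3\delta\|\bar r\|^2\le2^{-24}\|\bar r\|^2$.
\end{proof}

\begin{lemma}\label{solvelemma}
Let Assumptions \ref{ass} hold, let $Q_i,P>0$ satisfy $\Gamma(Q,P)\le1/8$, and let $x^*$ be the zero of $I+\A$. Then Algorithm \ref{solve} returns $(y,r)$ with
\[
r\in y+\A y,\qquad\|r\|\le\tfrac12\|x-x^*\|.
\]
It uses at most $\max\{2,C_3Q_i\}$ evaluations of $\T_i$ and $\max\{1,C_3P\}$ proximal evaluations, where $C_3\ge1$ is absolute.
\end{lemma}

\begin{proof}
The recursion is finite, since $P$ is divided by $4$ at each level. We argue by induction on its depth. Let $x'$ be the zero of $I+\A'$. We first show that
\begin{equation}\label{quarter}
r'\in y+\A'y,\qquad\|r'\|\le\tfrac14\|x-x'\|.
\end{equation}
This is clear in Step 2. In Step 3, a recursive call divides $L_i,\ell_i$ by $16$ and the budgets by $4$. Since $p_i\le2$, this does not increase $\Gamma$. The normalized problem in that call has the solution $a^*=J_{(I+\A')/15}(a)$, and $\|a-a^*\|\le\|a-x'\|$ by Lemma \ref{std}(c). By induction and Lemma \ref{std}(b),
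\[
\|s\|\le\tfrac12\|a-x'\|,\qquad\|b-a\|\le\tfrac32\|a-x'\|.
\]
The vector $16s-15(b-a)$ belongs to $b+\A'b$, and its norm is at most $32\|a-x'\|$. With Lemma \ref{sweeplemma}, we get $\|r'\|\le32\cdot2^{-12}\cdot32\,\|x-x'\|$. This proves \eqref{quarter}.

The definition of $S$ and the inequality $\ell_i\ge L_i$ give $\sum_{i\in S}L_i\le\Gamma\le1/8$. Since $\sum_{i\in S}(\T_ix-\T_ix^*)\in x^*+\A'x^*$, we have $\|x-x'\|\le\frac98\|x-x^*\|$. Also $\|y-x\|\le\frac54\|x-x'\|$ by \eqref{quarter}. Therefore $r\in y+\A y$ and
\[
\|r\|\le\Big(\frac14+\frac5{32}\Big)\frac98\|x-x^*\|\le\frac12\|x-x^*\|.
\]

At depth $d$ there are at most $2^d$ calls, with budgets $4^{-d}Q_i$ and $4^{-d}P$. A sweep involves only budgets larger than $1$. All sweeps together therefore use at most $C\sum_d2^{-d}Q_i$ evaluations of $\T_i$ and $C\sum_d2^{-d}P$ proximal evaluations.

The operator $\T_i$ is frozen at exactly one depth $d$, at a cost of $2^{d+1}$ evaluations. If $d=0$, there are no others. If $d\ge1$, then $4^{d-1}<Q_i$, so this cost is at most $4Q_i$. Similarly, Step 2 uses one proximal evaluation if there is no recursion, and at most $2P$ in total otherwise.
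\end{proof}

\begin{theorem}\label{up}\label{upper}
Let Assumptions \ref{ass} hold and let $\Delta\ne\emptyset$. Fix $x_0\in\HH$ and integers $Q_i\ge2$, $P\ge1$. Put $\Lambda=1/(8C_3^2\Gamma(Q,P))$. Run Algorithm \ref{solve} for $\Lambda\A-x_0$ from $x_0$, with budgets $Q_i/C_3$ and $P/C_3$. This uses at most $Q_i$ evaluations of $\T_i$ and $P$ proximal evaluations. The vector $u=(r+x_0-y)/\Lambda$ satisfies
\[
u\in\A y,\qquad\|u\|\le16C_3^2\,\Gamma(Q,P)\dist(x_0,\Delta).
\]
\end{theorem}

\begin{proof}
The rescaled problem satisfies the hypothesis of Lemma \ref{solvelemma}, which gives the counts. Its solution is $a=J_{\Lambda\A}x_0$. By Lemma \ref{std}(c), $\|a-x_0\|\le R:=\dist(x_0,\Delta)$. Thus $\|r\|\le R/2$ and $\|y-x_0\|\le3R/2$. Since $r\in y+\Lambda\A y-x_0$, we have $u\in\A y$ and $\|u\|\le2R/\Lambda$.
\end{proof}

For $\Lambda>0$, define
\begin{equation}\label{budgets}
Q_i(\Lambda)=(16m\Lambda L_i)^{1/p_i},\qquad P(\Lambda)=\max_i\min\big\{16m\Lambda L_i,\ (16m\Lambda\ell_i)^{1/2}\big\}.
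\end{equation}
With these budgets, the operator $\Lambda\A$ has $\Gamma\le1/8$.

\begin{theorem}\label{strong}
Let Assumptions \ref{ass} hold and let $\Delta\ne\emptyset$. Fix $\Lambda_0>0$, and put $\Lambda_j=2^j\Lambda_0$ and $y_0=x_0$. For $j\ge1$, let $(y_j,r_j)$ be the output of Algorithm \ref{solve} for $\Lambda_j\A-x_0$ from $y_{j-1}$, with budgets $Q_i(\Lambda_j)$ and $P(\Lambda_j)$. Then $y_j$ converges strongly to the point of $\Delta$ nearest to $x_0$, and
\[
\dist(0,\A y_j)\le3\dist(x_0,\Delta)/\Lambda_j\qquad(j\ge1).
\]
The first $j$ stages use at most $2j+CQ_i(\Lambda_j)$ evaluations of $\T_i$ and $j+CP(\Lambda_j)$ proximal evaluations.
\end{theorem}

\begin{proof}
Put $R=\dist(x_0,\Delta)$, $a_0=x_0$, $r_0=0$, and $a_j=J_{\Lambda_j\A}x_0$ for $j\ge1$. By Lemmas \ref{std}(b) and \ref{solvelemma},
\[
\|y_j-a_j\|\le\|r_j\|\le\tfrac12\big(\|r_{j-1}\|+\|a_j-a_{j-1}\|\big).
\]
By Lemma \ref{std}(c), all $a_j$ lie in a ball of diameter $R$ and converge to the nearest solution. Hence $\|r_j\|\le R$ and $r_j\to0$, which proves strong convergence. The vector $(r_j+x_0-y_j)/\Lambda_j\in\A y_j$ has norm at most $3R/\Lambda_j$. Each budget grows by a factor of at least $\sqrt2$ per stage, which gives the counts.
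\end{proof}

\begin{remark}
Suppose that $\mu\dist(y,\Delta)\le\dist(0,\A y)$ for all $y$, with a known $\mu>0$. This holds, for instance, if $\A$ is $\mu$-strongly monotone. By the proof of Theorem \ref{upper}, one run with $\Lambda=4/\mu$ and budgets \eqref{budgets} halves the distance to $\Delta$. Restarting then gives linear convergence with separated counts.
\end{remark}

We turn to lower bounds. A deterministic method may choose each query, and its output $y$, as an arbitrary function of the previous answers. We use the resisting oracle technique of Nemirovsky \cite{Nem}. Part (a) below uses the shifted Gr\"unwald matrix of \cite{MT}. Part (b) shares the links of a chain between two oracles, following Woodworth and Srebro \cite{WS}.

\begin{theorem}\label{lower}
Fix parameters $L_i,\theta_i,\ell_i$ as in Assumptions \ref{ass}, a number $R>0$, and integers $Q_i,P\ge1$. Let $\dim\HH$ be sufficiently large in terms of the budgets, or infinite. For each statement below and each deterministic method obeying the stated limit, there is an MVIP satisfying Assumptions \ref{ass}, with $\dist(x_0,\Delta)\le R$, on which the bound holds.
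\begin{enumerate}
\item[(a)] If $\T_i$ is evaluated at most $Q_i$ times, and all other oracles are free, then
\[
\dist(0,\A y)\ge\frac{RL_i}{44\,Q_i^{p_i}}.
\]
\item[(b)] If $g$ is accessed through at most $P$ proximal evaluations, and all $\T_i$ are known in advance, then
\[
\dist(0,\A y)\ge\frac R{120}\sum_{i=1}^m\min\Big\{\frac{L_i}P,\frac{\ell_i}{P^2}\Big\}.
\]
\end{enumerate}
In particular, a method obeying all the limits has worst-case residual at least $R\,\Gamma(Q,P)/(120(m+1))$.
\end{theorem}

\begin{proof}
We take $x_0=0$ and construct finite-dimensional instances. They extend to $\HH$ by composition with the orthogonal projection.

(a) Take $g=0$ and $\T_j=0$ for $j\ne i$. Drop the index $i$ and put $n=Q+1$. Write $(1-\zeta)^p=\sum_l\gamma_l\zeta^l$, with $\gamma_l=0$ for $l<0$. Then $\gamma_0=1$, $\gamma_1=-p$, and the $\gamma_l$ with $l\ge2$ are nonnegative with sum $p-1$. Let $W$ be the $n\times n$ matrix with entries $W_{jk}=-\gamma_{k-j+1}$.

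The matrix $pI-W$ is entrywise nonnegative, with row and column sums at most $p$. Thus $\|pI-W\|\le p$, which gives $\|Wt\|^2\le4\ip{Wt}{t}$. Also, $W$ is a section of the Toeplitz matrix with symbol $-e^{-\ii\xi}(1-e^{\ii\xi})^p$. For $0<\xi<2\pi$, this symbol has argument $(\pi-\xi)\theta/\pi$. By Parseval's identity, $W$ is $\theta$-sectorial.

Let $e_1$ be the first coordinate vector. The map $t\mapsto t-(Wt-e_1)/p$ preserves $[0,1]^n$, so $Wt=e_1$ has a solution in this cube. For any matrix $U$ with orthonormal columns $U_1,\dots,U_n\in\R^{2n}$, the operator
\[
\T x=\frac L4\,U\Big(WU^\top x-\frac R{\sqrt n}e_1\Big)
\]
therefore satisfies (B$_2$) and (B$_3$), and has a zero of norm at most $R$.

Pad the method to exactly $Q$ queries, and regard its output as query $n$. On receiving query $k$, choose $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to the first $k$ queries. Since $W$ has only one subdiagonal, the answer to query $k$ depends only on $U_1,\dots,U_k$. The answers are thus consistent with the final operator, and $(U^\top y)_n=0$.

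Define $h\in\R^n$ by taking $h_j$ to be the coefficient of $\zeta^{j-1}$ in $(1-\zeta)^{-p}$. Then $h_1=1$ and $(W^\top h)_k=0$ for $k<n$. Moreover,
\[
h_j=\prod_{l=1}^{j-1}\Big(1+\frac{p-1}l\Big)\le e\,n^{p-1}.
\]
Pairing $\T y$ with $Uh$ gives
\[
\|\T y\|\ge\frac{LR}{4\sqrt n\,\|h\|}\ge\frac{LR}{4e\,n^p}.
\]
Since $n\le2Q$ and $16e<44$, this proves (a).

(b) Put $n=P+1$, $k_i=\min\{1,(\ell_i/L_i-1)/n\}$, $L=\sum_iL_i$ and $k=\sum_iL_ik_i/L$. For $0\le\varkappa\le1$, define
\[
W(\varkappa)=\begin{pmatrix}1+\varkappa/(2n)&-(1-\varkappa)\\-(1+\varkappa)&1+\varkappa/(2n)\end{pmatrix}.
\]
A point of our space consists of $n+1$ blocks $(a_j,b_j)\in\R^{2n+1}\times\R^{2n+1}$. Let $\T_i$ act on every block as $\frac{L_i}4W(k_i)\otimes I$. Then $\T=\sum_i\T_i$ acts as $\frac L4W(k)\otimes I$.

We have $\|W(k_i)\|\le4$. The symmetric part $S_i$ of $W(k_i)$ is positive semidefinite, with $\det S_i\ge k_i/n$. If $\ell_i=\infty$, this proves (B$_2$) and (B$_3$). Otherwise define $\vartheta_i\le\theta_i$ by $\cos^2\vartheta_i=L_i/\ell_i$. Then $k_i^2\le\tan^2\vartheta_i\det S_i$, which is condition \eqref{sector} with angle $\vartheta_i$ for this $2\times2$ matrix. So (B$_2$) holds, and (B$_3$) follows from Lemma \ref{coco}.

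For unit vectors $e_1,\dots,e_{n+1}\in\R^{2n+1}$, let $g$ be the indicator function of the affine set $\mathcal C$ given by
\[
(a_j,b_j)=(t_{j-1}e_j,\,t_je_j),\qquad t_0=\frac R{\sqrt{2n+1}},\quad t_{n+1}=0,\quad t_1,\dots,t_n\in\R .
\]
The projection of an arbitrary point onto $\mathcal C$ has $t_j=\frac12(\ip{b_j}{e_j}+\ip{a_{j+1}}{e_{j+1}})$ for $1\le j\le n$. The residual is infinite outside $\mathcal C$. On $\mathcal C$ it equals $L\|\varrho\|/(4\sqrt2)$, where
\[
\varrho_j=-(1+k)t_{j-1}+(2+k/n)t_j-(1-k)t_{j+1}\qquad(1\le j\le n).
\]
By the discrete maximum principle, $\varrho=0$ has a solution in $[0,t_0]^n$. The corresponding point has norm at most $R$.

Again regard the output as query $n$. Choose $e_j$ orthogonal to both components of block $j$ in each of the first $\min\{j,n\}$ queries. The answer to query $j$ then has $t_l=0$ for $l\ge j$, and depends only on $e_1,\dots,e_j$. So these choices can be made successively and are consistent. If the output belongs to $\mathcal C$, it has $t_n=0$.

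Define $h_0=0$, $h_1=1$ and
\[
(1+k)(h_{j+1}-h_j)=(1-k)(h_j-h_{j-1})+(k/n)h_j\qquad(1\le j<n).
\]
This sequence is nondecreasing. Summing the recurrence gives
\[
(1+k)(h_{j+1}-1)=(1-k)h_j+\frac kn\sum_{l\le j}h_l\le h_j .
\]
Hence $h_j\le\min\{n,2/k\}\le3n/(1+kn)$. When $t_n=0$, the recurrence also gives $\sum_{j=1}^nh_j\varrho_j=-(1+k)t_0$. By the Cauchy--Schwarz inequality,
\[
\dist(0,\A y)\ge\frac{L}{4\sqrt2}\cdot\frac{t_0(1+kn)}{3n^{3/2}}\ge\frac{LR(1+kn)}{30n^2}.
\]
Since $L(1+kn)=\sum_i\min\{(n+1)L_i,\ell_i\}$ and $n\le2P$, this proves (b).

The last assertion follows by taking the largest of the $m+1$ bounds.
\end{proof}

\section{Examples}\label{ex}

The examples are analytical, and we report no numerical experiments. Fix $m$, and let $\kappa_i=L_iR/\varepsilon\ge1$. Table \ref{tab} lists the counts that Theorems \ref{upper} and \ref{lower} give for residual $\varepsilon$. For a sum, each operator keeps its own entry in the middle column. The proximal count is the largest applicable entry in the last column.

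\begin{table}[h]
\centering
\caption{Orders of the optimal deterministic counts in high dimension}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Type of $\T_i$&Evaluations of $\T_i$&Proximal evaluations\\\hline
Gradient of a convex function&$\kappa_i^{1/2}$&$\kappa_i^{1/2}$\\
$\theta$-sectorial&$\kappa_i^{\pi/(2\pi-2\theta)}$&$\min\{\kappa_i,\ \kappa_i^{1/2}/\cos\theta\}$\\
$1/L_i$-cocoercive&$\kappa_i$&$\kappa_i^{1/2}$\\
Monotone&$\kappa_i$&$\kappa_i$\\\hline
\end{tabular}
\end{table}

\begin{example}[Three operators]
Let $\B$ be maximal monotone, let $\T_1$ be monotone and $L_1$-Lipschitz, and let $\T_2$ be $1/L_2$-cocoercive. The optimal counts for $\T_1$, $\T_2$ and the resolvent have orders
\[
\kappa_1,\qquad\kappa_2,\qquad\kappa_1+\sqrt{\kappa_2}.
\]
A deterministic method that calls all three oracles equally often needs order $\kappa_1+\kappa_2$ calls of each.
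\end{example}

\begin{example}[Cyclic monotonicity]
Let $\T$ be Lipschitz and $k$-cyclically monotone, with $k\ge3$ fixed. Its Jacobians $G$ inherit this property. Testing it on the polygons $\Real(e^{\pm2\pi\ii j/k}\zeta)$ gives
\[
\Real\big[(1-e^{\pm2\pi\ii/k})\ip{G\zeta}{\zeta}\big]\ge0 .
\]
Thus $\T$ is $\pi/k$-sectorial. For affine maps the converse follows by the discrete Fourier transform (compare \cite{Asp}). The instances in Theorem \ref{lower} are affine, so the optimal counts have orders $\kappa^{k/(2k-2)}$ and $\kappa^{1/2}$.
\end{example}

\begin{example}[A nonlinear operator without a potential]
On $\R^2$, let $\varphi(w)=\|w\|w/(1+\|w\|)$, and let $\Omega$ be the rotation by $\pi/4$. For finitely many bounded linear maps $A_l:\HH\to\R^2$ and vectors $d_l\in\R^2$, put
\[
\T x=\sum_lA_l^*\,\Omega\,\varphi(A_lx-d_l).
\]
The Jacobian of $\varphi$ is symmetric, with eigenvalues $0\le\lambda_1\le\lambda_2\le\min\{1,2\lambda_1\}$. The matrix $\Omega\varphi'$ has nonnegative trace, and its skew entry $s$ satisfies
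\[
s^2=(\lambda_1+\lambda_2)^2/8\le\tfrac9{16}\det(\Omega\varphi').
\]
Hence $\T$ is sectorial with $\sin\theta=3/4$, whatever the conditioning of the $A_l$. For every proper, convex and lower semicontinuous $g$ with $\Delta\ne\emptyset$, problem \eqref{mvi} is solved to residual $\varepsilon$ with $O(\kappa^{0.69})$ operator evaluations and $O(\kappa^{1/2})$ proximal evaluations.
\end{example}

\section{Conclusion}

For a fixed number of Lipschitz monotone operators with known Lipschitz constants, angles and cocoercivity constants, we have determined the best deterministic residual in high dimension, up to a constant factor, for all budgets $Q_i\ge2$ and $P\ge1$. Saving calls to one oracle does not force a higher order of calls to another. Inertial and correction terms give each operator its own optimal count, while the proximal map runs on a separate clock. Our results leave open the exact dependence on $m$, the complexity of randomized methods, and whether a bounded number of correction terms can give the same counts.

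\begin{thebibliography}{99}
\bibitem{Asp} E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18 (1970), 1--9.
\bibitem{Az} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS 2020; arXiv:2001.00602.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BB} H. Br\'ezis and F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, Adv. Math. 18 (1975), 115--147.
\bibitem{CS} L. Caffarelli and L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations 32 (2007), 1245--1260.
\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, arXiv:2206.05248.
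\bibitem{CLO} Y. Chen, G. Lan and Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017), 113--149.
\bibitem{EN} M. Eiermann and W. Niethammer, On the construction of semiiterative methods, SIAM J. Numer. Anal. 20 (1983), 1153--1160.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{Gis} P. Giselsson, Tight global linear convergence rate bounds for Douglas--Rachford splitting, J. Fixed Point Theory Appl. 19 (2017), 2241--2270.
\bibitem{He} B. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69--76.
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021), 57--87.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.
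\bibitem{KB} D. Kovalev and E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv:2411.14601.
\bibitem{LO} G. Lan and Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996.
\bibitem{LOZ} G. Lan, Y. Ouyang and Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.
\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964--979.
\bibitem{Mainge} P.-E. Maing\'e, Accelerated proximal algorithms with a correction term for monotone inclusions, Appl. Math. Optim. 84 (2021), 2027--2061.
\bibitem{MT} M. M. Meerschaert and C. Tadjeran, Finite difference approximations for fractional advection--dispersion flow equations, J. Comput. Appl. Math. 172 (2004), 65--77.
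\bibitem{MMSR} K. Mishchenko, G. Malinovsky, S. Stich and P. Richt\'arik, ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!, ICML 2022.
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153--175.
\bibitem{Nwakpa} C. E. Nwakpa, A. E. Ofem, K. O. Okorie, C. Izuchukwu and C. C. Okeke, Proximal and contraction method with relaxed inertial and correction terms for solving mixed variational inequality problems, arXiv:2511.18652.
\bibitem{SK} M. G. Safonov and V. V. Kulkarni, Zames--Falb multipliers for MIMO nonlinearities, Internat. J. Robust Nonlinear Control 10 (2000), 1025--1038.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS 2016.
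\bibitem{YR} T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML 2021.
\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89--108.
\bibitem{ZJ} J. Zhang and P. Jaillet, Multi-timescale gradient sliding for distributed optimization, arXiv preprint, 2025.
\bibitem{ZCSL} S. Zhang, S. Choudhury, S. U. Stich and N. Loizou, Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates, ICLR 2024.
\end{thebibliography}

\end{document}
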